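# Hilbert space embedding of norm-based discrimination by the binomial series

Claude

*Autonomous unpublished manuscript*

Abstract — **A normalized difference of two power means measures the discrimination $\mathrm{VB}_{\beta|\beta_0}(x,y)$ between non-negative numbers $x$ and $y$. For $\frac12\le\beta_0\le1\le\beta\le\infty$, a theorem of Topsøe [11] says that its square root is a metric which embeds isometrically in Hilbert space. We prove this by a single computation with the binomial series, which also gives the coordinates of the embedding.**

The remaining assertions of the theorem follow from Hölder's inequality and scaling, with boundedness understood as boundedness on bounded sets. For the same parameter values we obtain the corresponding result for probability distributions.

The proof needs no negative definite kernels, no theorem of Schoenberg and no integral representation of powers. These are the tools of the shortest earlier argument known to us, that of Briët and Harremoës [3], which follows the methods of [2]. We use a change of variable which Li, Lebanon and Sminchisescu [9] applied to the harmonic mean.

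## I. Variation breadth of a pair of numbers

For $x,y\in\mathbb R_+=[0,\infty)$, put

$$\phi(p)=M_p(x,y)=\Big(\frac{x^{1/p}+y^{1/p}}2\Big)^{p}\quad(p>0),\qquad \phi(0)=\max(x,y).$$

Thus $\phi(p)=\|f\|_{1/p}$, where $f$ takes the values $x$ and $y$ on a two-point space with uniform distribution. Throughout, $1/\infty=0$. With $p=1/\beta$ and $q=1/\beta_0$, the *variation breadth* of [11] is

$$\mathrm{VB}_{\beta|\beta_0}(x,y)=-\frac{\phi(q)-\phi(p)}{q-p},$$

interpreted as $-\phi'(p)$ when $p=q$. The range we study is $0\le p\le 1\le q\le2$.

**Lemma 1.** *If $x\ne y$, then $\phi$ is strictly convex on $[0,\infty)$. If $x=y$, it is constant.*

*Proof.* For $p\neq q$ and $0<t<1$, Hölder's inequality applied to $f=f^tf^{1-t}$, followed by the arithmetic-geometric mean inequality, gives

$$\phi\big(tp+(1-t)q\big)\le\phi(p)^t\phi(q)^{1-t}\le t\phi(p)+(1-t)\phi(q).$$

If $x\ne y$, the last step is strict, because power means of distinct numbers increase strictly with a positive exponent [6], so that $\phi(p)\ne\phi(q)$. If $x=y$, then $\phi\equiv x$. ∎

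The case $\beta_0=1$ is basic. We abbreviate

$$V_p=\frac{\phi(1)-\phi(p)}{p-1}\quad(p\ne1),\qquad V_1=-\phi'(1)=\lim_{p\to1}V_p .$$

Splitting $\phi(p)-\phi(q)$ at $\phi(1)$, we find that for $0\le p\le1\le q\le2$

$$\mathrm{VB}_{\beta|\beta_0}=\theta V_p+(1-\theta)V_q,\qquad \theta=\frac{1-p}{q-p}\in[0,1],\tag{1}$$

where we take $\theta=1$ if $p=q=1$.

## II. Embedding of discrimination in $\mathbb R_+$

The two extreme cases are

$$V_0=\mathrm{VB}_{\infty|1}(x,y)=\tfrac12|x-y|,\qquad V_2=\mathrm{VB}_{\frac12|1}(x,y)=\tfrac14(\sqrt x-\sqrt y)^2 .$$

Between them lies the Jensen-Shannon discrimination $V_1$.

**Theorem 1** (Topsøe [11]). *Let $\frac12\le\beta_0\le1\le\beta\le\infty$ and $d=\sqrt{\mathrm{VB}_{\beta|\beta_0}}$. Then $d$ is a metric on $\mathbb R_+$, and $(\mathbb R_+,d)$ embeds isometrically in a separable real Hilbert space. For fixed $\beta_0$ and $x\ne y$, the distance $d(x,y)$ increases strictly with $\beta$. For all $x,y\geq 0$,*

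$$\tfrac14(\sqrt x-\sqrt y)^2\le\mathrm{VB}_{\beta|\beta_0}(x,y)\le\tfrac12|x-y|.\tag{2}$$

*The metric satisfies $d(cx,cy)=\sqrt c\,d(x,y)$ for $c\ge0$, induces the usual topology, and is bounded on bounded subsets of $\mathbb R_+$.*

In [11] the metrics are simply called bounded. This cannot hold on all of $\mathbb R_+$, since $d(0,x)=\sqrt x\,d(0,1)$. It does hold on bounded sets, and on probability distributions (Theorem 2).

The proof rests on one identity. Fix $0<p\le2$ and recall the binomial series

$$(1-z)^p=\sum_{n\ge0}w_nz^n\qquad(-1\le z\le1).\tag{3}$$

Here $w_0=1$ and $w_1=-p$, while for $n\ge2$

$$w_n=(p-1)c_n,\qquad c_n=\frac p{n!}\prod_{k=2}^{n-1}(k-p)\ \ge0 .$$

The series converges absolutely on the closed interval, as one sees by letting $z\uparrow1$, since the $w_n$ with $n\geq2$ all have one sign. For $x\ge0$ and $n\ge0$, define

$$a=\frac{x^{1/p}-1}{x^{1/p}+1}\in[-1,1),\qquad \lambda=\frac{1+\sqrt p\,a}{1+\sqrt p},\qquad e_n(x)=\frac{a^n-\lambda}{(1-a)^p}.$$

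The number $\lambda$ is chosen so that $1-\lambda=-\sqrt p\,(a-\lambda)$, that is, $e_0=-\sqrt p\,e_1$. Since $|a|,|\lambda|\le1$ and $(1-a)^{-p}=M_p(x,1)$, we have $|e_n(x)|\le2\max(x,1)$.

**Lemma 2.** *For $0<p\le2$ and $x,y\ge0$,*

$$V_p(x,y)=\frac12\sum_{n\ge2}c_n\big(e_n(x)-e_n(y)\big)^2.\tag{4}$$

*Proof.* Let $b,\mu$ be to $y$ what $a,\lambda$ are to $x$. Since $x^{1/p}=\frac{1+a}{1-a}$ and $y^{1/p}=\frac{1+b}{1-b}$,

$$M_p(x,y)=\frac{(1-ab)^p}{(1-a)^p(1-b)^p}.$$

By (3) at $z=ab,\ a,\ b$ and $1$,

$$\sum_{n\ge0}w_n(a^n-\lambda)(b^n-\mu)=(1-ab)^p-\mu(1-a)^p-\lambda(1-b)^p .$$

Dividing by $(1-a)^p(1-b)^p$, and writing $g(x)=\lambda/(1-a)^p$, we get

$$\sum_{n\ge0}w_ne_n(x)e_n(y)=M_p(x,y)-g(x)-g(y).$$

Add this formula at $(x,x)$ and at $(y,y)$, and subtract it twice at $(x,y)$. The function $g$ drops out, and

$$\sum_{n\ge0}w_n\big(e_n(x)-e_n(y)\big)^2=x+y-2M_p(x,y)=2(p-1)V_p(x,y).$$

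The terms $n=0$ and $n=1$ cancel, because $w_0=1$, $w_1=-p$ and $e_0=-\sqrt p\,e_1$. Division by $2(p-1)$ gives (4) for $p\ne1$.

For $1\le p\le2$ we have $c_n\le \frac2{n(n-1)}$. The series (4) therefore converges uniformly in $p\in[1,2]$, and letting $p\downarrow1$ gives the case $p=1$. ∎

*Proof of Theorem 1.* For $0<p\le2$ define

$$\Phi_p(x)=\Big(\sqrt{c_n/2}\;e_n(x)\Big)_{n\ge2},$$

which lies in $\ell^2$ because $\sum c_n<\infty$. For $p=0$ define $\Phi_0(x)=2^{-1/2}\,1_{[0,x]}\in L^2(\mathbb R_+)$. Then $V_p(x,y)=\|\Phi_p(x)-\Phi_p(y)\|^2$, by Lemma 2 for $p>0$ and by inspection for $p=0$. With $p=1/\beta$ and $q=1/\beta_0$, it follows from (1) that

$$\Phi=\sqrt\theta\,\Phi_p\oplus\sqrt{1-\theta}\,\Phi_q\qquad\text{satisfies}\qquad\|\Phi(x)-\Phi(y)\|=d(x,y).$$

By Lemma 1, the slope of $\phi$ over $[p,q]$ increases with each endpoint, strictly so if $x\neq y$. This gives the monotonicity in $\beta$. It also places that slope between the slopes over $[0,1]$ and $[1,2]$, which is (2).

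By (2), $d(x,y)=0$ only if $x=y$. Hence $d$ is a metric and $\Phi$ is an isometric embedding. The assertions on topology and boundedness are read off from (2), and homogeneity follows from $M_p(cx,cy)=cM_p(x,y)$. ∎

At $p=2$ only the term $n=2$ survives in (4), and we recover the Hellinger formula for $V_2$. At $p=1$ we obtain the Jensen-Shannon discrimination as a sum of squares of rational functions:

$$V_1(x,y)=\sum_{n\ge2}\frac{\big(e_n(x)-e_n(y)\big)^2}{2n(n-1)},\qquad e_n(x)=\frac{x+1}2\Big(\frac{x-1}{x+1}\Big)^n-\frac x2 .$$

The role of the restriction $\beta_0\ge\frac12$ is also visible: $c_3=p(2-p)/6$ becomes negative for $p>2$.

## III. Embedding of discrimination for distributions

Let $(Y,\mathcal B,\eta)$ be a $\sigma$-finite measure space. For probability measures $P_0,P_1$ with densities $f_0,f_1$ with respect to $\eta$, put

$$\mathrm{VB}_{\beta|\beta_0}(P_0,P_1)=\int_Y\mathrm{VB}_{\beta|\beta_0}\big(f_0(y),f_1(y)\big)\,d\eta(y).$$

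**Theorem 2.** *Let $\frac12\le\beta_0\le1\le\beta\le\infty$. On the probability measures absolutely continuous with respect to $\eta$, the square root of $\mathrm{VB}_{\beta|\beta_0}$ is a metric which embeds isometrically in Hilbert space. It increases with $\beta$, and*

$$\tfrac1{16}\|f_0-f_1\|_1^2\le\mathrm{VB}_{\frac12|1}(P_0,P_1)\le\mathrm{VB}_{\beta|\beta_0}(P_0,P_1)\le\tfrac12\|f_0-f_1\|_1\le1.$$

*In particular, the metric is bounded and induces the topology of total variation.*

*Proof.* Let $\Phi:\mathbb R_+\to H$ be the embedding of Theorem 1. It is continuous, and $\|\Phi(x)-\Phi(0)\|^2\le x/2$ by (2). For a density $f$, the function $y\mapsto\Phi(f(y))-\Phi(0)$ therefore belongs to $L^2(\eta;H)$. The squared distance between two such functions is $\mathrm{VB}_{\beta|\beta_0}(P_0,P_1)$.

Monotonicity and the two middle inequalities follow by integration from Theorem 1. The last inequality is clear, and the first is the Cauchy-Schwarz estimate

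$$\|f_0-f_1\|_1^2\le\int(\sqrt{f_0}-\sqrt{f_1})^2d\eta\int(\sqrt{f_0}+\sqrt{f_1})^2d\eta\le16\,\mathrm{VB}_{\frac12|1}(P_0,P_1).$$

It shows that distinct measures are at positive distance. ∎

Both theorems were announced in [11], where the proof is referred to the harmonic analysis of [2]. They extend metric results of Endres and Schindelin [4] and of Österreicher and Vajda [10]. Fuglede [5] later used the spectral theory of spirals in Hilbert space to treat a larger range of parameters, see also [7]. That larger range is not considered here.

The argument of Briët and Harremoës [3] concerns Jensen divergences of order $p\in(0,2]$, and applies to $V_p$ after the substitution $x\mapsto x^{1/p}$. It derives two Gamma-function representations of $t^p$, one for $0<p<1$ and one for $1<p<2$. It then deduces negative definiteness, reaches $p=1$ and $p=2$ by continuity, and invokes Schoenberg's embedding theorem. Such representations also yield explicit $L^2$-embeddings, which appear in the language of Gaussian processes in [8] and [1], and for a related logarithmic divergence in [12].

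The simplification offered here is that the integral representations disappear along with Schoenberg's theorem. Four evaluations of the binomial series give the embedding directly, by the same computation on both sides of $p=1$ and at $p=2$.

Two ingredients are borrowed. The variable $(x-1)/(x+1)$ is used in [9] to expand the harmonic mean in a geometric series. Discarding terms that depend on one variable only is a standard step in the theory of negative definite kernels [2]. We have not found the centring by $\lambda$, or the resulting identity (4), in earlier work.

## References

[1] X. Bardina and K. Es-Sebaiy. An extension of bifractional Brownian motion. arXiv:1002.3680, 2010.

[2] C. Berg, J. P. R. Christensen, and P. Ressel. *Harmonic Analysis on Semigroups.* Springer-Verlag, New York, 1984.

[3] J. Briët and P. Harremoës. Properties of classical and quantum Jensen-Shannon divergence. *Phys. Rev. A*, 79:052311, 2009. arXiv:0806.4472.

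[4] D. M. Endres and J. E. Schindelin. A new metric for probability distributions. *IEEE Trans. Inf. Theory*, 49:1858–1860, 2003.

[5] B. Fuglede. Spirals in Hilbert space: with an application in information theory. *Expo. Math.*, 23:23–45, 2005.

[6] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities.* Cambridge University Press, second edition, 1952.

[7] M. Hein and O. Bousquet. Hilbertian metrics and positive definite kernels on probability measures. In *Proc. AISTATS*, 2005.

[8] P. Lei and D. Nualart. A decomposition of the bifractional Brownian motion and some applications. arXiv:0803.2227, 2008.

[9] F. Li, G. Lebanon, and C. Sminchisescu. A linear approximation to the $\chi^2$ kernel with geometric convergence. arXiv:1206.4074.

[10] F. Österreicher and I. Vajda. A new class of metric divergences on probability spaces and its applicability in statistics. *Ann. Inst. Statist. Math.*, 55:639–653, 2003.

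[11] F. Topsøe. Norm-based measures of discrimination and variation. Extended abstract, University of Copenhagen.

[12] T. Zhang. Metric properties: from $S$-divergence to quantum Jensen divergence. arXiv:2602.08164, 2026.
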